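# Maximizing the Spread of Influence when Thresholds Are Correlated over Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** In threshold models of social influence, an individual adopts a behavior when the pressure from her neighbors reaches a random personal threshold. When this decision is made repeatedly, a model must say how her thresholds at different times are related. Kempe, Kleinberg and Tardos showed that a greedy algorithm achieves essentially a $1-1/\mathrm e$ fraction of the optimum if thresholds are redrawn in every step. The same holds if thresholds never change and targeted individuals stay active. We ask whether this guarantee extends to the models in between.

We show that it does not. Suppose that each threshold is kept with a fixed probability $\delta\in(0,1)$ in each step, and is redrawn otherwise. For every such $\delta$, influence maximization on directed $n$-node networks is NP-hard to approximate to within $n^{1-\varepsilon}$. This holds in the Linear Threshold model and in the threshold form of the Independent Cascade model. For a fixed time horizon $\tau$, we give an algorithm and a hardness result that place the approximability at $2^{\Theta(\tau)}$. For the Independent Cascade model, the hardness extends to every stationary process of uniform thresholds whose correlation is sufficiently strong between consecutive steps and is not perfect at any lag.

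## 1 Introduction

Many of the behaviors that spread through a social network have to be chosen again and again. A subscriber renews or cancels, and a farmer decides each season which crop to plant. Such decisions depend on what a person's neighbors are doing, and also on how easily she is persuaded. Someone who is hard to persuade this month will probably be hard to persuade next month, although her circumstances may eventually change.

Kempe, Kleinberg and Tardos [9] studied the problem, posed by Domingos and Richardson [4], of choosing $k$ individuals to target so as to maximize the resulting adoption. They describe each individual by a uniformly random *threshold*. For the *Linear Threshold* and *Independent Cascade* models, they proved that the objective is submodular, so that the greedy algorithm achieves a $1-1/\mathrm e-\varepsilon$ fraction of the optimum.

For repeated decisions, their analysis covers two extremes. If all thresholds are redrawn in every step, the process is an ordinary diffusion in a layered graph. If thresholds never change and targeted nodes stay active, then no node ever reverts, and we are back in the basic model. They point out that a high but imperfect correlation over time would be more realistic, and leave such models unexplored [9, footnote 7].

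Does the approximation guarantee hold between the two extremes? There are reasons to expect that it does. Every local influence function is still submodular, every threshold is still uniform, and different individuals are still independent.

### 1.1 Our results

We say that thresholds have *persistence* $\delta$ if, in each step, each node keeps its threshold with probability $\delta$ and redraws it otherwise. The objective is the expected total activity up to a time horizon $\tau$. An intervention may be *transient*, activating a node for one step, or *permanent*. (Formal definitions are in Section 2.) Our main result is that every model strictly between $\delta=0$ and $\delta=1$ is intractable.

**Theorem 1.1.** *Fix a persistence $\delta\in(0,1)$, either the Linear Threshold or the Independent Cascade model, and either type of intervention. On directed networks with $n$ nodes, the following hold.*

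*(a) For every $\varepsilon>0$, it is NP-hard to approximate the maximum influence to within a factor of $n^{1-\varepsilon}$, even when $\tau=O(\log n)$.*

*(b) There is a constant $c>0$, depending on $\delta$, such that for every sufficiently large fixed $\tau$, it is NP-hard to approximate the maximum influence to within a factor of $2^{c\tau}$.*

The exponential dependence on the horizon is the correct one.

**Theorem 1.2.** *In the setting of Theorem 1.1, a randomized algorithm running in time polynomial in $\tau$ and the size of the network approximates the maximum influence to within a factor of $4\,(2/(1-\delta))^{\tau}$.*

One might hope that the hardness is an artifact of keeping a threshold *exactly*, and that a smoother model would escape it. For the Independent Cascade model, we rule this out whenever the correlation is strong.

**Theorem 1.3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix any stationary process of uniform thresholds whose correlation coefficient is at least $1-\varepsilon_0$ at lag $1$, and less than $1$ at every positive lag. Then (a) and (b) of Theorem 1.1 hold in the Independent Cascade model, for either type of intervention, with $c$ depending on the process.*

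This covers slowly drifting Gaussian autoregressive thresholds, as well as a fixed Gaussian trait plus small Gaussian noise, once they are transformed to be uniform.

The reason behind the hardness results is that correlation over time creates *tipping points*. We first construct a small network in which two consecutive steps of activity have more than twice the effect of one step. We then place in front of it a node that averages many sources. When the sources are rarely active, that node breaks their activity into shorter runs than when they are often active. Thus, low levels of adoption are passed on less efficiently than high levels. Repeating the construction makes low levels die out while high levels survive.

### 1.2 Related work

The closest earlier work is by Chan and Ning [2], who study the Linear Threshold model with unchanging thresholds, allowing both transient and permanent seeds. They prove that exact optimization is NP-hard, that the objective is submodular on acyclic networks, and that with transient seeds a single self-loop can destroy submodularity. We know of no earlier approximation or inapproximability results for thresholds that are partially correlated over time.

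Other models in which nodes can revert include the Voter model [5] and deterministic majority dynamics [6]. Gargano et al. [7] consider a different temporal effect, in which thresholds are known and fixed, but nodes forget old influence.

Mossel and Roch [12] showed that with independent uniform thresholds, submodular local functions always give a submodular objective. Known strong hardness results give up one of these hypotheses. Kempe et al. [9] obtain a factor of $n^{1-\varepsilon}$ for hard-wired thresholds. Li et al. [10] and Schoenebeck and Tao [13] obtain a factor of $n^{c}$, for some $c>0$, when local functions violate submodularity only slightly. Like these last two papers, we amplify a small complementarity through many layers. In our setting, no local function supplies that complementarity, and most of the work lies in producing it.

We use two further ideas from elsewhere. Representing a signal by the active fraction of a large population, and restoring it with a nonlinear map, goes back to von Neumann [14]. Our filters in Section 4.1 act as a discounted Lovász extension, and Lemma 5.2 was suggested by the fact that this extension is convex only for submodular functions [11].

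## 2 Models for correlated thresholds

### 2.1 The diffusion process

A network is a directed graph, possibly with self-loops, with a rational weight $b_{v,u}\in[0,1]$ on each edge $u\to v$. The local influence functions are

$$f_v(S)=\sum_{u\in S}b_{v,u}\qquad\text{and}\qquad f_v(S)=1-\prod_{u\in S}(1-b_{v,u})$$

in the Linear Threshold and Independent Cascade models, respectively. In the former, we require $\sum_u b_{v,u}\le1$. The latter is the threshold form of the cascade model [9, Section 3].

A *threshold process* is a stationary sequence $(\theta^t)_{t\in\mathbb Z}$ in which each $\theta^t$ is uniform on $(0,1]$. Each node $v$ has an independent copy $(\theta_v^t)$. Writing $S_t$ for the set of nodes active in step $t$, we call $f_v(S_{t-1})$ the *level* of $v$ in step $t$. Node $v$ is active in step $t$ if $\theta_v^t$ is at most its level, or if an intervention forces it to be active.

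A transient intervention $(v,t)$ forces $v$ to be active in step $t$, and a permanent one does so in all steps from $t$ on. In step $0$, only forced nodes are active. The *influence maximization problem* is to choose $k$ interventions maximizing $\sigma=\sum_{t=0}^\tau\mathbb E[|S_t|]$. We will often use that the process is monotone: for fixed thresholds, activating more nodes or raising levels never deactivates a node.

### 2.2 Tractable cases

For $\delta=0$, the objective is submodular by [9, Theorem 6.1]. For $\delta=1$ and permanent interventions, it is best to intervene at time $0$. The process is then progressive, and the live-edge arguments of [9, Section 4] apply to each $\mathbb E[|S_t|]$.

In the Linear Threshold model on an acyclic network, the thresholds of $v$ are independent of the states of its in-neighbors. Hence, an unforced node satisfies $\mathrm{Prob}[v\in S_t]=\sum_u b_{v,u}\,\mathrm{Prob}[u\in S_{t-1}]$, whatever the threshold process (compare [2]). Hard Linear Threshold instances must therefore contain cycles. The only cycles in our instances will be self-loops.

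## 3 Approximation algorithm and analysis

The algorithm ignores the correlation. For a node set $A$, let $\sigma_0(A)$ be the influence of transient interventions on $A$ at time $0$ when $\delta=0$. The greedy algorithm of [9] finds, with high probability, a set $A$ of at most $k$ nodes with $\sigma_0(A)\ge\frac12\max_{|B|\le k}\sigma_0(B)$. We intervene on $A$ at time $0$.

*Proof of Theorem 1.2.* Let $\Phi(S)$ contain each node $v$ independently with probability $f_v(S)$. For a set function $w$, define $(Pw)(S)=\mathbb E[w(\Phi(S))]$. With $w_0(S)=|S|$, we have $\sigma_0=\sum_{t\le\tau}P^tw_0$.

In both models, $\Phi(S)$ is distributed as the set of out-neighbors of $S$ in a random graph of live edges [9, Section 4]. Therefore, $P$ preserves the class of monotone submodular functions that vanish on $\emptyset$. Let $w$ be any function in this class.

We first bound the algorithm's influence from below. Given the past, the nodes that redraw their threshold in step $t$ and reach it form a copy of $\Phi(S_{t-1})$ in which each element is retained with probability $1-\delta$. By submodularity,
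$$\mathbb E[w(S_t)]\ge(1-\delta)\,\mathbb E[(Pw)(S_{t-1})].$$
By induction, the influence is at least $(1-\delta)^\tau\sigma_0(A)$.

Next, consider any interventions on a node set $B$. Define $Z_0=B$ and $Z_t=Z_{t-1}\cup\{v:\theta_v^t\le f_v(Z_{t-1})\}$, so that $S_t\subseteq Z_t$. Conditioned on $Z_0,\dots,Z_{t-1}$, the thresholds of different nodes remain independent.

For $v\notin Z_{t-1}$, the conditioning only imposes lower bounds on earlier thresholds. Given also the times at which $v$ redraws, $\theta^t_v$ is thus uniform on some interval $(a,1]$. So $v$ joins $Z_t$ with probability at most $f_v(Z_{t-1})$. Since $w(X\cup Y)\le w(X)+w(Y)$, we obtain
$$\mathbb E[w(Z_t)]\le\mathbb E[(w+Pw)(Z_{t-1})].$$
By induction, $\mathbb E[|Z_t|]\le\sum_j\binom tj(P^jw_0)(B)\le2^t\sigma_0(B)$. The optimum is therefore at most $2^{\tau+1}\max_{|B|\le k}\sigma_0(B)$, and the theorem follows. ∎

## 4 Circuits and tipping points

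We now develop the framework for both hardness results. From here on, the Linear Threshold model is always used with a persistence $\delta\in(0,1)$. The Independent Cascade model may be used with any threshold process.

### 4.1 Circuits and their responses

A *circuit* is a finite network with an *output* node and one or more *input* nodes, which have no incoming edges. Circuits are acyclic, with one exception. In the Linear Threshold model, we allow *echo nodes*, which have a self-loop of weight $1/2$ and one other incoming edge, of weight $1/2$.

Circuits forget their past, in the following sense.

> $(*)$ Let a circuit have $L$ nodes. If for $L$ consecutive steps all inputs are inactive and all echo nodes have thresholds above $1/2$, then every node is inactive in the last of these steps.

Indeed, the $i$th node in topological order is inactive from the $i$th of these steps on.

Fix one input and a finite set $J\subset\mathbb Z$. Start with all nodes inactive, let this input be active exactly at the times in $J$, and keep the other inputs inactive. The *response* $R(J)$ is the expected number of steps in which the output is active. It is invariant under translations of $J$. We write $r_\ell=R(\{1,\dots,\ell\})$. The waiting time for the event in $(*)$ has bounded expectation, so $r_\ell\le\ell+O(1)$.

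We define the coefficients $\mu(S)$ of $R$, and a generating function $G$, by

$$R(J)=\sum_{\emptyset\ne S\subseteq J}\mu(S),\qquad G(x)=(1-x)^2\sum_{\ell\ge1}r_\ell\,x^{\ell-1}\quad(0\le x<1).$$

In particular, $\mu(\{0,1\})=r_2-2r_1$.

Our basic operation on circuits is the following. Let $K=(K_0,\dots,K_m)$ be non-negative integers, and let $\eta>0$ be small. To *filter* a one-input circuit, add a path $w_0\to\dots\to w_m$ of edges of weight $1$, and make $w_0$ the new input. Then join each $w_i$ to the old input by an edge of weight $\eta K_i$.

**Lemma 4.1.** *Suppose that thresholds have persistence $\delta$, where $\delta=1$ is allowed in the Independent Cascade model. As $\eta\to0$, the response of the filtered circuit, divided by $\eta$, converges pointwise to*

$$(T_KR)(J)=\sum_{S\neq\emptyset}\mu(S)\,\delta^{\max S-\min S}\,\min_{t\in S}z_t,\qquad\text{where } z_t=\sum_{i:\,t-i\in J}K_i .$$

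*Proof.* The level of the old input in step $t+1$ is $\eta z_t+O(\eta^2)$, and is $0$ if $z_t=0$. Let $I$ be the set of $t$ for which it is active in step $t+1$. As $I$ is independent of the other thresholds in the old circuit, the new response is
$$\mathbb E[R(I)]=\sum_S\mu(S)\,\mathrm{Prob}[S\subseteq I].$$
Only subsets of the finite support of $z$ contribute.

With probability $\delta^{\max S-\min S}$, one threshold is used throughout the span of $S$. In that case, $S\subseteq I$ with probability $\eta\min_{t\in S}z_t+O(\eta^2)$. Otherwise, two independent thresholds must both be $O(\eta)$, which has probability $O(\eta^2)$. ∎

### 4.2 Units and chains

We obtain a *unit* from a circuit by letting its inputs, now called *sensors*, compare their own thresholds with a common level supplied from outside. Let $h_T(q)$ be the probability that the output is active after $T$ steps at constant level $q$, starting with all nodes inactive. By monotonicity and stationarity, $h_T(q)$ is non-decreasing in both $T$ and $q$. We set $h=\lim_T h_T$, and call $\Gamma=\limsup_{q\to0}h(q)/q$ the *gain* of the unit.

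Monotonicity also lets us handle a given sequence of varying levels. If the level has never exceeded $q$, the output is active with probability at most $h(q)$. If it has been at least $q$ for the last $T$ steps, this probability is at least $h_T(q)$.

**Lemma 4.2.** *For every unit, $h$ is continuous on $[0,1]$, and $h(q)=O(q)$. With persistence $\delta\in(0,1)$,*
$$\lim_{q\to0}\frac{h(q)}q=\sum_iG_i(\delta),$$
*where $G_i$ is the generating function of the response to sensor $i$.*

*Proof.* Let the unit have $L$ nodes. Each $h_T$ is Lipschitz, because the thresholds are uniform, and $h_T(0)=0$. For acyclic units, $h=h_L$, which gives the first two claims. It remains to treat persistence $\delta\in(0,1)$.

Fix $\bar q\in[1/2,1)$. Call $L$ consecutive steps a *reset* if all sensors and echo nodes have thresholds above $\bar q$ throughout. Let $\Delta$ be the least number such that the steps $-\Delta,\dots,0$ contain a reset. In disjoint windows, the events that all these nodes redraw a value above $\bar q$ in every step are independent and have the same positive probability. Hence $\mathbb E[\Delta]<\infty$.

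By $(*)$, at levels $q\le\bar q$ nothing before a reset affects the output at time $0$. So $h_T\to h$ uniformly on $[0,\bar q]$, and $h$ is continuous on $[0,1)$. It is also continuous at $1$, being non-decreasing and a supremum of continuous functions.

To compute the gain, take $\bar q=1/2$. The redraws of each sensor divide time into *blocks*. Call a block *low* if its threshold is at most $1/2$, and *on* if its threshold is at most $q$. Call it *sufficient* if the output would be active at time $0$ were this the only block that is on.

Condition on the blocks, on which of them are low, and on the thresholds of all nodes other than sensors. This determines $\Delta$. Each low block is on independently with probability $2q$, and at most $L(\Delta+1)$ low blocks can affect the output at time $0$. The conditional probability that the output is active, divided by $2q$, is therefore at most $L(\Delta+1)$. As $q\to0$, it tends to the number of low sufficient blocks.

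Being low has probability $1/2$ and is independent of being sufficient. By dominated convergence, $h(q)/q$ thus tends to the expected number of sufficient blocks. A given interval of length $\ell$ is a block of sensor $i$ with probability $(1-\delta)^2\delta^{\ell-1}$. Summed over all positions of the interval, the probabilities of being sufficient add up to that sensor's $r_\ell$. This gives the formula. ∎

A sensor will observe a population of $W\ge2$ nodes through edges of weight $\beta/W$, where $\beta\le 1$. We say that it *reads* the population with *strength* $\beta$, and we call $\beta$ times the active fraction the *signal*. Let $\psi(x)=\min(x,1)$ in the Linear Threshold model, and $\psi(x)=1-\mathrm e^{-x}$ in the Independent Cascade model. Since $y\le-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$, a signal $x$ produces a level satisfying

$$\psi(x)\le\text{level}\le\psi\big((1+1/W)\,x\big).\tag{4.1}$$

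**Definition 4.3.** A *chain* is a sequence of units with functions $h^{(1)},\dots,h^{(r)}$ and gains $\Gamma_1,\dots,\Gamma_r$. Put $\varphi_j=h^{(j)}\circ\psi$ and $H=\varphi_r\circ\dots\circ\varphi_1$. The chain *tips at* $x>0$ if
$$H(x)/x>\max\{1,\ \Gamma_1\cdots\Gamma_r\}.$$

**Theorem 4.4.** *Suppose that there are arbitrarily small $x>0$ at which some chain tips. Then (a) and (b) of Theorem 1.1 hold, for either type of intervention.*

We prove this theorem in Section 7. The next two sections establish its hypothesis in the settings of Theorems 1.1 and 1.3.

## 5 Persistent thresholds

In this section, we fix $\delta\in(0,1)$ and work in either model. We begin with a circuit in which consecutive steps of activity are *substitutes*.

**Lemma 5.1.** *There is a one-input circuit, the* echo circuit*, with $r_2<2r_1$ and with $r_\ell>\ell$ for all $\ell$.*

*Proof.* In the Independent Cascade model, give the output edges of weight $1$ from the input and from a delayed copy of the input. Then $R(J)=|J\cup(J+1)|$, so $r_\ell=\ell+1$.

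In the Linear Threshold model, let the output be an echo node fed by the input. Call a step *low* if this node's threshold is at most $1/2$, and *high* otherwise. The type of a step is a symmetric Markov chain that stays put with probability $s=(1+\delta)/2$.

Suppose that the node sees an active input in steps $1,\dots,\ell$. It is active in step $i\le\ell$ unless steps $1,\dots,i$ are all high. It is active in step $\ell+j$ if and only if it is active in step $\ell$ and steps $\ell+1,\dots,\ell+j$ are all low. Hence

$$r_\ell=\sum_{i=1}^{\ell}\Big(1-\frac{s^{i-1}}2\Big)+\sum_{j\ge1}\frac{1-s^{\ell-1}(1-s)}2\,s^{j-1}=\ell+\frac{\delta}{1-\delta}\,s^{\ell-1}.$$

Both claims follow. ∎

The key step is that filtering can turn substitutes into complements.

**Lemma 5.2.** *There is a one-input circuit with $r_2>2r_1$.*

*Proof.* Call a set function *attainable* if it lies in the pointwise closure of the positive multiples of responses. Each value of $T_KR$ is a finite linear combination of values of $R$. By Lemma 4.1, $T_K$ therefore preserves attainability. It suffices to find an attainable function with $\mu(\{0,1\})>0$.

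Let $R$ be the response of the echo circuit, and let $\gamma=2r_1-r_2>0$. Let $E(J)$ be the number of pairs of consecutive integers in $J$. The operator $T_{(1)}$ multiplies each $\mu(S)$ by $\delta^{\max S-\min S}$. Thus, for each fixed $J$, as $m\to\infty$,

$$(T_{(1)}^mR)(J)=r_1|J|-\gamma\,\delta^mE(J)+O(\delta^{2m}).\tag{5.1}$$

We apply $T_{(1,1)}T_{(1,0,1)}$ to (5.1). Every $T_K$ maps the function $|J|$ to a multiple of itself, so the first term contributes nothing to $\mu(\{0,1\})$.

For the second term, the function $E'=T_{(1,0,1)}E$ is given by $E'(J)=\delta\sum_t\min(z_t,z_{t+1})$. Its values and coefficients on small sets are as follows.

| $J$ | $z$ | $E'(J)$ | coefficient of $J$ |
|---|---|---|---|
| $\{0\}$ | $1,0,1$ | $0$ | $0$ |
| $\{0,1\}$ | $1,1,1,1$ | $3\delta$ | $3\delta$ |
| $\{0,2\}$ | $1,0,2,0,1$ | $0$ | $0$ |
| $\{0,1,2\}$ | $1,1,2,1,1$ | $4\delta$ | $-2\delta$ |

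Now let $E''=T_{(1,1)}E'$. For $J=\{0\}$, we have $z=(1,1)$ and $E''(J)=3\delta^2$. For $J=\{0,1\}$, we have $z=(1,2,1)$ and $E''(J)=6\delta^2-2\delta^3$. The coefficient of $\{0,1\}$ in $E''$ is therefore $-2\delta^3$.

It follows that $T_{(1,1)}T_{(1,0,1)}T_{(1)}^mR$ has $\mu(\{0,1\})=2\gamma\delta^{m+3}+O(\delta^{2m})$. This is positive for large $m$. ∎

Write $C^\eta$ for the circuit $C$ filtered with $K=(1)$, that is, with one edge of weight $\eta$ placed in front of it.

**Lemma 5.3.** *For every one-input circuit $C$ and every $x\in(0,1)$, we have $G_{C^\eta}(x)/\eta\to G_C(\delta x)$ as $\eta\to0$. Moreover, some circuit satisfies $G(\delta)>G(\delta^2)$.*

*Proof.* Let $m_j$ be the sum of $\mu(S)$ over all $S$ with $\min S=0$ and $\max S=j$. Then $r_\ell=\sum_{j<\ell}(\ell-j)m_j$, so $G(x)=\sum_jm_jx^j$. Hence $T_{(1)}R$ has generating function $G_C(\delta x)$.

The response of $C^\eta$ to an interval of length $\ell$ is at most $\eta\ell r_\ell$, since the old input is activated at all with probability at most $\eta\ell$. The first claim now follows from Lemma 4.1 by dominated convergence.

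For the circuit of Lemma 5.2, $G(x)=r_1+(r_2-2r_1)x+\cdots$ is strictly increasing near $0$. So $G(\delta^m)>G(\delta^{m+1})$ for some $m\ge1$. If $m\ge2$, the first claim shows that a sufficiently weak edge in front gives a circuit with $G(\delta^{m-1})>G(\delta^m)$. We repeat this until $m=1$. ∎

**Proposition 5.4.** *For every sufficiently small $x>0$, some chain tips at $x$.*

*Proof.* Take a circuit $C$ and a number $a$ with $G_C(\delta^2)<a<G_C(\delta)$. Let $g$ be the function $h$ of $C$, regarded as a unit with one sensor. Let $U_M$ be the unit with $M$ sensors, each joined to the input of $C$ by an edge of weight $1/M$. We examine $U_M$ in two regimes.

First, let the level tend to $0$. The response to each single sensor is that of $C^{1/M}$. By Lemmas 4.2 and 5.3, the gain of $U_M$ is $M\,G_{C^{1/M}}(\delta)$, which tends to $G_C(\delta^2)$. It is thus less than $a$ for large $M$.

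Second, fix the level $q$ and let $M\to\infty$. Over any fixed number of steps, the active fraction of sensors converges in probability to $q$. So the level of the input of $C$ converges to $\psi(q)$. The function $h$ of $U_M$ therefore satisfies $\liminf_M h(q)\ge g(\psi(q))$.

Finally, by Lemmas 4.2 and 5.1, the echo circuit is a unit with $\lim_{q\to 0}h(q)/q=\Gamma_e>1$. Choose $p$ with $a\Gamma_e^p>1$, and follow $U_M$ by $p$ echo units. Writing $\varphi_e$ for the map of an echo unit, we have

$$\liminf_{M\to\infty}\frac{H(x)}x\ \ge\ \frac{\varphi_e^{\circ p}\big(g(\psi(\psi(x)))\big)}x .$$

As $x\to0$, the right-hand side tends to $G_C(\delta)\Gamma_e^p>a\Gamma_e^p$. For each small $x$ and all large $M$, we thus have $H(x)/x>a\Gamma_e^p$. This exceeds both $1$ and the product of the gains. ∎

Together with Theorem 4.4, this proves Theorem 1.1.

## 6 General strongly correlated thresholds

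We now consider the Independent Cascade model with a general threshold process. Here, we cannot single out consecutive steps, because all lags may be equally correlated. We instead construct a circuit in which two steps of activity are complements *in total over all lags*.

For an acyclic circuit, let $\kappa=\sum_{d\ge1}\mu(\{0,d\})$. The terms vanish once $d$ exceeds the number of nodes, since no step of the output is then affected by both input steps.

**Lemma 6.1.** *There are a constant $\varepsilon_0>0$ and a one-input circuit that has $\kappa>r_1$ under every threshold process whose correlation at lag $1$ is at least $1-\varepsilon_0$.*

*Proof.* First suppose that thresholds never change. With $\delta=1$, Lemma 4.1 reads
$$(T_KR)(J)=\sum_{y\ge1}R(\{t:z_t\ge y\}).$$
Start from $R(J)=|J\cup(J+1)|$, and let $R'=T_{(1,2,2,1)}R$. Then

$$R'(J)=\sum_t\max(z_t,z_{t-1})=6|J|+\Psi(J),\qquad\text{where }\Psi(J)=\tfrac12\sum_t|z_t-z_{t-1}|.$$

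Along a stretch where $J$ is a residue class modulo $2$ or modulo $3$, the sequence $z$ is constant. Along a stretch where $J$ is a residue class modulo $6$, each period contributes $2$ to $\Psi$.

For a large integer $Q$, let $B$ consist of the even numbers in $[0,Q)$ and the multiples of $3$ in $[Q,2Q)$. Then $\Psi(B)=O(1)$. Let $R''=T_KR'$, where $K$ is the indicator vector of $B$. We have $R''(\{0\})=O(Q)$, and the coefficient of $\{0,d\}$ in $R''$ is

$$\Psi(B\cup(B+d))+\Psi(B\cap(B+d))-2\Psi(B).$$

This is always at least $-O(1)$. For $d\le Q$, the set $B\cap(B+d)$ is a residue class modulo $6$ along $[Q,Q+d)$, so the coefficient is at least $d/3-O(1)$.

The circuits that approximate $R''$ have $2Q+O(1)$ nodes, regardless of the two values of $\eta$. So only $O(Q)$ lags contribute, and their coefficients in $R''$ sum to at least $Q^2/6-O(Q)$. Choosing $Q$ large, and then the two values of $\eta$ small, gives a circuit with $\kappa>r_1$.

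For this fixed circuit, $\kappa-r_1$ is the expectation of a bounded function of finitely many comparisons $\theta_v^t\le c$. If the correlation at lag $1$ is at least $1-\varepsilon_0$, then $\mathbb E[(\theta^t-\theta^0)^2]\le t^2\varepsilon_0/6$. Since $\theta^0$ is uniform, replacing each $\theta_v^t$ by $\theta^0_v$ changes some comparison with a probability that tends to $0$ with $\varepsilon_0$. Hence $\kappa>r_1$ still holds when $\varepsilon_0$ is small. ∎

**Proposition 6.2.** *Under the hypotheses of Theorem 1.3, there are arbitrarily small $x>0$ at which a chain of one unit tips.*

*Proof.* Let the circuit of Lemma 6.1 have $L$ nodes. Its output at time $0$ depends on its input only during the window $\Omega=\{-L+1,\dots,0\}$. Let $p(I)$ be the probability that this output is active when $I\subseteq\Omega$ is the set of active input steps.

A response is a sum of translates of $p$. So the coefficients of $p$ sum to $r_1$ over singletons, and to $\kappa$ over pairs. If $I$ contains each step independently with probability $1-\mathrm e^{-y}$, then

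$$F(y):=\mathbb E[p(I)]=r_1y+(\kappa-r_1/2)\,y^2+O(y^3).$$

We can therefore fix $y>0$, and then a small $\alpha\in(0,1/L)$, such that

$$F\big((1-L\alpha)y\big)>(r_1+L^2\alpha)\,y.\tag{6.1}$$

Next, we use that the correlation is not perfect. For each $d\in\{1,\dots,L\}$, there is a rational $c_d\in(0,1)$ with $\mathrm{Prob}[\theta^0\le c_d,\ \theta^d\le c_d]<c_d$. Otherwise, we would have $\theta^d=\theta^0$ almost surely.

Form a path containing many edges of each weight $c_d$. Let $\pi>0$ be the probability that one step of activity travels along the whole path. With enough repetitions, two steps at distance at most $L$ both do so with probability at most $\alpha\pi$.

Our unit has $M$ sensors. Each is followed by its own copy of this path, whose last node is joined to the input of the circuit by an edge of weight $1$. At level $q$, the $M$ branches deliver independent subsets of $\Omega$, and $I$ is their union. A branch delivers exactly $\{t\}$ with probability between $(1-L\alpha)q\pi$ and $q\pi$. It delivers two or more steps with probability at most $L^2\alpha q\pi$.

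As $q\to0$, two branches both deliver something with probability $O(q^2)$. Hence
$$\Gamma\le M\pi\,(r_1+L^2\alpha).$$

Now let $x=y/(M\pi)$, $q=\psi(x)$ and $M\to\infty$. Keep only the singleton deliveries, thinned so that each has probability exactly $(1-L\alpha)q\pi$. Their counts at the steps of $\Omega$ converge to independent Poisson variables of mean $(1-L\alpha)y$. By monotonicity,

$$\frac{H(x)}x\ge M\pi\left(\frac{F((1-L\alpha)y)}y-o(1)\right).$$

By (6.1), this exceeds both $\Gamma$ and $1$ for all large $M$, while $x\to0$. ∎

Together with Theorem 4.4, this proves Theorem 1.3.

## 7 From tipping points to inapproximability

It remains to prove Theorem 4.4. We reduce from the gap version of INDEPENDENT SET in 3-regular graphs [1, 3]. For some constant $\alpha\in(0,1)$, given such a graph on $N$ vertices and an integer $k$, it is NP-hard to distinguish two cases: there is an independent set of size $k$, or every independent set has size at most $(1-\alpha)k$. We may assume that $N$ is large and that $N/4\le k\le N/2$.

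Call a set of $k$ vertices *dense* if it spans at least $\alpha k$ edges. In the second case, every set of $k$ vertices is dense. All constants below depend only on the model and the threshold process.

### 7.1 Choosing the constants

We first need an *edge unit*, whose single sensor has an edge of weight $\omega$ from each of two source nodes. Let $F_i$ be the value of $h$ at the level produced by $i$ active sources. We require $F_2<2F_1$.

In the Independent Cascade model, a lone sensor with $\omega=1$ will do. In the Linear Threshold model, we use the echo unit with some $\omega=2^{-i}$, $i\ge1$, for which $h(2\omega)<2h(\omega)$. Such an $\omega$ exists, because otherwise $h(2^{-i})\le2^{-i}$ for all $i$, contradicting $\Gamma_e>1$.

Consider a set of $k$ vertices that spans $e$ edges, and assign $F_i$ to each edge with $i$ endpoints in the set. The average over all edges is
$$\frac{3kF_1-e\,(2F_1-F_2)}{3N/2}.$$
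For an independent set, this is $x^*=2kF_1/N\ge F_1/2$. For a dense set, it is at most $(1-\alpha')x^*$, where $\alpha'=\alpha(2F_1-F_2)/(3F_1)$.

Fix a chain of $r$ units that tips at some $x_1\le F_1/4$. We have $\limsup_{x\to0}H(x)/x\le\prod_j\Gamma_j<H(x_1)/x_1$. So $H(x)/x$ has a smallest maximizer $x_+$ on $(0,x_1]$. Put $x_-=(1-\alpha'/2)\,x_+$.

The ratio $H(x_+)/x_+$ strictly exceeds each of $1$, $\prod_j\Gamma_j$ and $\sup_{x\le x_-}H(x)/x$. We can therefore choose rationals $\beta\in(0,1)$ and $\lambda>1$ with

$$\beta H(x_+)>x_+,\qquad \beta\prod_j\Gamma_j<\frac1\lambda,\qquad\beta\sup_{0<x\le x_-}\frac{H(x)}x<\frac1\lambda.\tag{7.1}$$

These inequalities tolerate small errors.

**Lemma 7.1.** *For sufficiently small $\xi>0$, the following hold.*

*(i) For every $y_0\in(0,x_-]$, the sequence $y_j=(1+\xi)\,\varphi_j((1+\xi)y_{j-1})+\xi y_0$ satisfies $y_j=O(y_0)$ for $j\le r$, and $\beta y_r\le y_0/\lambda$.*

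*(ii) The sequence $y_0'=x_+$, $y_j'=\varphi_j(y'_{j-1})-\xi$ is positive for $j\le r$, and $\beta y'_r\ge x_+$.*

*Proof.* Part (ii) follows from (7.1) by continuity. The bound $y_j=O(y_0)$ holds uniformly for $\xi\le1$, because $\varphi_j(y)=O(y)$.

Choose $\Gamma_j'>\Gamma_j$ with $\beta\prod_j\Gamma'_j<1/\lambda$. For $y_0$ below some constant $x_0>0$, independent of $\xi\le1$, all arguments are small enough that $\varphi_j(y)\le\Gamma_j'y$. Then $y_r\le(\prod_j\Gamma_j'+O(\xi))\,y_0$. On $[x_0,x_-]$, the value $y_r$ converges uniformly to $H(y_0)$ as $\xi\to0$, and (7.1) applies. ∎

Finally, choose a rational $\beta_0\le 1$, a fixed multiple of $N/k$, such that the constant $\beta_0x^*$ is slightly larger than $x_+$. In this way, $\beta_0x^*>x_+$ and $\beta_0(1-\alpha')x^*<x_-$.

### 7.2 The network

Let $D\ge1$ be a parameter, and let $W$ be a large constant multiple of $3N/2$. The network has three parts.

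1. There is a *source* for each vertex of the graph. It has a self-loop of weight $1$, so it stays active once it is activated.
2. The *edge layer* consists of $W$ edge units, divided equally among the edges of the graph. Each is attached to the sources of the two endpoints.
3. There follow *stages* $i=0,\dots,D-1$, each with $r$ layers. Layer $j$ of stage $i$ consists of $W_i=\lceil W\lambda^i\rceil$ copies of the $j$th unit of the chain.

Every sensor in a stage reads the outputs of the preceding layer. The strength is $\beta_0$ in the first layer of stage $0$, it is $\beta$ in the first layer of each later stage, and it is $1$ elsewhere. The network has $n=\Theta(N\lambda^D)$ nodes, and the budget is $k$. We will only use $D,\tau=O(\log N)$.

**Lemma 7.2.** *There is a constant $T$ such that, if $\tau\ge(rD+1)T$, intervening at time $0$ on the sources of an independent set of size $k$ gives $\sigma=\Omega(N\lambda^D)$.*

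*Proof.* Only finitely many pairs of a unit and a level occur in the edge layer and in Lemma 7.1(ii). Choose $T$ so that for each of them, $h_T$ is within a sufficiently small constant of $h$.

Conditioned on the history of the earlier layers, the copies in a layer are independent. By Hoeffding's inequality [8], the active fraction of their outputs in a given step is within a small constant of its conditional mean, except with probability $\mathrm e^{-\Omega(N)}$. We take a union bound over all layers and steps.

The signal leaving the edge layer is then at least $x_+$ from step $T$ on. Suppose that the signal entering layer $j$ of a stage is at least $y'_{j-1}$ from some step on. By (4.1), the active fraction of that layer's outputs is at least $y'_j$ from $T$ steps later on.

By Lemma 7.1(ii) and induction, each stage receives a signal of at least $x_+$. So at least $x_+W_{D-1}$ outputs of the last layer are active in step $\tau$, with probability $1-o(1)$. ∎

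**Lemma 7.3.** *Consider any $k$ interventions, at any nodes and times. If the sources that receive interventions are contained in a dense set, then $\sigma=O(\tau ND)$.*

*Proof.* At most $k$ copies of units contain an intervention. We treat all their nodes as always active.

By Hoeffding's inequality, and because $k/W$ is small, the signal entering stage $0$ is at most $x_-$ in all steps, except with probability $\mathrm e^{-\Omega(N)}$. We show inductively that the signal entering stage $i$ never exceeds $y_0=x_-\lambda^{-i}$.

Define $y_j$ as in Lemma 7.1(i). Condition on a history of the earlier layers in which the signal entering layer $j$ never exceeds $y_{j-1}$. In a given step, let $X$ be the number of active outputs among this layer's copies without interventions. Then $X$ is a sum of independent indicators. By (4.1) and $1/W\le\xi$, its mean is at most $m=W_i\,\varphi_j((1+\xi)y_{j-1})$.

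Markov's inequality, applied to $(1+\xi)^X$, gives
$$\mathrm{Prob}[X\ge(1+\xi)m+N]\le \mathrm e^{\xi m}(1+\xi)^{-(1+\xi)m-N}\le(1+\xi)^{-N}.$$
For $W\ge2N/(\xi x_-)$, we have $(N+k)/W_i\le\xi y_0$. So outside the exceptional event, the active fraction of this layer's outputs is at most $y_j$. Since $\beta y_r\le y_0/\lambda$, the induction continues. The exceptional events contribute $o(1)$ to $\sigma$, because $n$ and $\tau$ are polynomial in $N$.

It remains to count all active nodes, rather than only outputs. All levels supplied to stage $i$ are $O(\lambda^{-i})$. Lemma 4.2 applies with any node of a unit as the output. Hence, each node in a copy without interventions is active with conditional probability $O(\lambda^{-i})$. In each step, each stage thus contributes $O(W_i\lambda^{-i}+k)=O(N)$ in expectation, as do the sources and the edge layer. ∎

*Proof of Theorem 4.4.* Let $\tau\ge(rD+1)T$. Suppose that an algorithm approximates the maximum influence to within a sufficiently small constant times $\lambda^D/(\tau D)$. Run it, extend the set of sources it uses to a set of $k$ vertices, and test whether that set is dense.

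If the graph has an independent set of size $k$, Lemmas 7.2 and 7.3 show that the set is not dense. In the other case, it is dense. So the algorithm decides the gap problem.

For (b), fix $\tau$ and take $D=\lfloor(\tau/T-1)/r\rfloor$. Then $\lambda^D/(\tau D)=2^{\Omega(\tau)}$.

For (a), take $D=\lceil(2/\varepsilon)\log_\lambda N\rceil$ and $\tau=(rD+1)T$. Then $n$ is polynomial in $N$, while $\tau=O(\log n)$ and $\lambda^D=\Omega(n^{1-\varepsilon/2})$. The gap therefore exceeds $n^{1-\varepsilon}$ for large $N$. ∎

With permanent interventions, the sources do not need their self-loops. In that case, our hard instances of the Independent Cascade model are acyclic.

## 8 Conclusions

Fresh thresholds lead to a submodular objective, and so do unchanging thresholds with permanent interventions. We have seen that the natural interpolation between these models is inapproximable at every interior point, and that the loss grows exponentially with the time horizon.

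This has a consequence for modeling. Thresholds and triggering sets describe the same process when random choices are independent over time, but they differ once these choices are correlated. If each node's *triggering sets* are correlated over time in any way, the influence is still an average of reachability functions in the layered graph. It thus remains submodular, by the argument of [9, Lemma 4.4]. Tractability therefore depends on whether what persists about individuals is whom they listen to, or how hard they are to persuade.

Several questions remain. Our constants $c$ and $\varepsilon_0$ are very small, and our networks are directed and carefully weighted. We do not know whether tipping points also arise in undirected networks with uniform weights. We also do not know whether Theorem 1.3 holds for the Linear Threshold model, or for weakly correlated Gaussian thresholds. A characterization of the threshold processes that admit a constant-factor approximation would be of particular interest.
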